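# Cyclic regularized stochastic BFGS with a small initial stepsize: the exact dimension-free rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic regularized stochastic quasi-Newton method of Yousefian, Nedić and Shanbhag is stated to have expected error $O(k^{-1/5})$ on smooth convex problems for every initial stepsize. We determine when this rate holds with a dimension-free constant. For their tuning sequences, let $\Gamma=2^{1/5}\gamma_0\delta\mu_0$, where $\gamma_0$ is the initial stepsize and $\delta,\mu_0$ are the regularization parameters. The rate holds uniformly in the dimension if $\Gamma>1/20$. If $\Gamma<1/20$, the worst-case expected error over all dimensions is $k^{-\theta+o(1)}$, where $\theta=\Gamma+\sqrt{\Gamma^2+2\Gamma/5}<1/5$. The exponent thus tends to zero with $\gamma_0$, whereas stochastic gradient descent with the same stepsizes keeps the exponent $1/5$. The lower bound concerns the unmodified algorithm, started from a multiple of the identity matrix. It uses i.i.d. convex samples in dimension $O(\log k)$, or a single problem in $\ell^2$.

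## I. Introduction

Consider the stochastic program
$$\min_{x\in\mathbb R^n} f(x):=\mathsf E[F(x,\xi)],$$
where $F(\cdot,\xi)$ is convex and $f$ is smooth but need not be strongly convex. The basic solver is stochastic approximation [2]:
$$x_{k+1}=x_k-\gamma_k\nabla F(x_k,\xi_k).\tag{SA}$$
Stochastic quasi-Newton (SQN) methods multiply the sampled gradient by a matrix built from secant pairs [3], [4]. For strongly convex problems, Mokhtari and Ribeiro [5] stabilized the BFGS matrix by adding multiples of the identity to it and to its inverse.

Yousefian, Nedić and Shanbhag [1] extended this approach to merely convex problems. Their cyclic regularized method (CR-SQN) adds a vanishing Tikhonov term $\frac{\mu_k}{2}\|x\|^2$ and shifts the inverse matrix by $\delta\mathbf I$. Later work obtained better rates by changing the algorithm, through limited memory [6] or growing samples [7]. For deterministic BFGS with a line search, a dimension-free lower bound on the gradient norm appears in [8].

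**Motivation:** Theorem 3(b) of [1] takes $\gamma_k\asymp k^{-4/5}$ and $\mu_k\asymp k^{-1/5}$, and states the rate $O(k^{-1/5})$ for every $\gamma_0>0$. The analysis in [1] never involves the dimension. However, the proof of its Lemma 5 uses that $k\gamma_k\delta\mu_k\to\infty$, while for this schedule the limit is a finite number $\Gamma$. The condition that is needed, Assumption 4(d) of [1], forces $\Gamma>4/5$.

For strongly convex problems, a small constant in the stepsize $\gamma_0/k$ is known to spoil the exponent of (SA) [9]. The usual remedy is a more slowly decaying stepsize. Indeed, with $\gamma_0k^{-4/5}$, (SA) has a dimension-free rate $O(k^{-1/5})$ on smooth convex problems for every $\gamma_0>0$ (see [10] and Remark 1). One might therefore expect the restriction on $\Gamma$ to be an artifact of the proof.

**Contributions:** We show that the restriction can be relaxed to $\Gamma>1/20$ and that this threshold is sharp. More generally, take $\gamma_k\asymp k^{c-1}$ and $\mu_k\asymp k^{-c}$ with $0<c\le1/5$, keep $\delta$ constant, and put
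$$\theta:=\Gamma+\sqrt{\Gamma^2+2c\Gamma}.$$
Note that $\theta<c$ exactly when $\Gamma<c/4$.

1. The expected error is $O(k^{-\min\{\theta,c\}})$ uniformly in the dimension, with an extra factor $\log^2k$ when $\theta=c$ (Theorem 1).
2. For $\Gamma<c/4$, the exponent $\theta$ is the best possible over all dimensions (Theorem 2). In a bound $C_nk^{-c}$ for dimension $n$, the constant $C_n$ must then grow at least exponentially in $n$ (Corollary 1).

In the hard problem, one noisy coordinate absorbs nearly all BFGS updates. The other coordinates follow a slow gradient flow. Rare samples briefly make the inverse BFGS matrix large in prescribed directions. These events carry the iterate almost along a level set of the regularized objective, to a new coordinate axis on which $f$ is flatter. The cycle then repeats at a larger scale.

Section II recalls the algorithm, and Section III proves the upper bound. Section IV constructs the hard problem, Section V proves the lower bound, and Section VI concludes.

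**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\mathcal F_k$ is the history before $\xi_k$ is drawn. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that do not depend on the iteration or the dimension, and $C$ denotes such a constant. We write $O_P$ for boundedness in probability. For $\eta>0$, the smoothed hinge $h_\eta$ vanishes on $(-\infty,0]$ and has derivative $\min\{t/\eta,1\}$ at $t>0$.

## II. The algorithm and the problem class

Fix $L,\nu,\bar R>0$. We use the assumptions of [1], together with a bound on the initial data.

**Assumption 1.**

(a) Each $F(\cdot,\xi)$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz.

(b) The $\xi_k$ are i.i.d. For all $x$, $\mathsf E[\nabla F(x,\xi)]=\nabla f(x)$ and $\mathsf E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\nu^2$.

(c) $\|x_0\|\le\bar R$, and $f$ attains its minimum $f^*$ at some $x^*$ with $\|x^*\|\le\bar R$.

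Fix also $\gamma_0,\mu_0,\delta>0$, $\rho\in(0,1)$ and $c\in(0,1/5]$. The tuning sequences are
$$\gamma_k=\gamma_0(k+1)^{c-1},\qquad \mu_k=\mu_0(\lfloor k/2\rfloor+1)^{-c},\qquad\text{so that}\quad \Gamma=2^c\gamma_0\delta\mu_0 .$$
Theorem 3 of [1] is the case $c=1/5$, $\delta=\mu_0=0.9$. The iteration is
$$x_{k+1}=x_k-\gamma_kD_kg_k,\qquad D_k=B_k^{-1}+\delta\mathbf I,\qquad g_k=\nabla F(x_k,\xi_k)+\mu_kx_k.\tag{CR-SQN}$$
We take $B_0=b_0\mathbf I$ for a fixed $b_0\ge\rho\mu_0$. For odd $k$, $B_{k+1}=B_k$. For even $k$,
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{\bar y_k\bar y_k^T}{s_k^T\bar y_k}+\rho\mu_k\mathbf I,\tag{1}$$
where
$$s_k=x_{k+1}-x_k,\quad y_k=\nabla F(x_{k+1},\xi_k)-\nabla F(x_k,\xi_k)+\mu_ks_k,\quad \bar y_k=y_k-\rho\mu_ks_k .$$
As in [1], we assume $g_k\ne0$ at even $k$. This holds almost surely in our examples. By [1, Lemma 1],
$$B_{k+1}s_k=y_k\ \ (k\text{ even}),\qquad \delta\mathbf I\prec D_k\preceq\big(\delta+(\rho\mu_k)^{-1}\big)\mathbf I.\tag{2}$$

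**Definition 1.** The worst-case error $\mathcal E_k$ is the supremum of $\mathsf E[f(x_k)]-f^*$ over all finite dimensions and all problems satisfying Assumption 1.

Write $f_k(x)=f(x)+\frac{\mu_k}2\|x\|^2$ and $\epsilon_k=k^{2c-1}$. Then $\gamma_k\|D_k\|\lesssim\epsilon_k$ and $\epsilon_k^2\le k^{-1-c}$.

**Lemma 1.** *Under Assumption 1, for all $k$ beyond a dimension-free constant,*
$$\mathsf E[f_{k+1}(x_{k+1})\mid\mathcal F_k]\le f_k(x_k)-\tfrac12\gamma_k\nabla f_k(x_k)^TD_k\nabla f_k(x_k)+Ck^{-1-c}.$$

*Proof.* Apply the smoothness inequality to $f_k\ge f_{k+1}$. With $p=\nabla f_k(x_k)$, the second-order term has conditional mean
$$\lesssim\gamma_k^2\|D_kp\|^2+\epsilon_k^2\lesssim\epsilon_k\gamma_kp^TD_kp+\epsilon_k^2 .$$
Since $\epsilon_k\to0$, the claim follows. ∎

## III. The upper bound

The recursion in [1] discards the decrease of $f_k$ caused by the decrease of $\mu_k$. Keeping that term produces the exponent $\theta$. Put $\alpha=\theta/(2\Gamma)>1$, so that
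$$2\Gamma\alpha(\alpha-1)=c.\tag{3}$$

**Theorem 1 [Upper bound].** *We have*
$$\mathcal E_k\lesssim\begin{cases}k^{-\theta},&\Gamma<c/4,\\ k^{-c}\log^2k,&\Gamma=c/4,\\ k^{-c},&\Gamma>c/4.\end{cases}$$

*Proof.* Let $\tilde\mu_k=2^c\mu_0k^{-c}$ and $V_k(x)=f(x)-f^*+\frac{\tilde\mu_k}2\|x\|^2$. For a fixed large $k$, abbreviate
$$\tilde\mu=\tilde\mu_{k+1},\quad V=V_{k+1}(x_k),\quad p=\nabla V_{k+1}(x_k),\quad W=\tfrac{\tilde\mu}2\|x_k\|^2\le V .$$
The conditional mean of $g_k$ is $p+e$, where $e=(\mu_k-\tilde\mu)x_k$ satisfies $\|e\|^2\lesssim V/k^2$. Smoothness and the inequality $|p^TD_ke|\le\epsilon_kp^TD_kp+e^TD_ke/\epsilon_k$ give
$$\mathsf E[V_{k+1}(x_{k+1})\mid\mathcal F_k]\le V-(1-C\epsilon_k)\gamma_k\delta\|p\|^2+CV/k^2+C\epsilon_k^2 .$$

By convexity, $p^T(x_k-x^*)\ge V+W-\tilde\mu\bar R\|x_k\|$. Expanding $\|p-\alpha\tilde\mu(x_k-x^*)\|^2\ge0$ and using (3), we obtain
$$\Gamma\|p\|^2/\tilde\mu\ge\theta V-cW-C\big(\sqrt{\tilde\mu V}+\tilde\mu\big).$$
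Moreover, $\gamma_k\delta\tilde\mu=\Gamma/k+O(k^{-2})$ and $V=V_k(x_k)-(c/k+O(k^{-2}))W$. The leading terms in $W$ therefore cancel. By Jensen's inequality, $U_k=\mathsf E[V_k(x_k)]$ satisfies
$$U_{k+1}\le\Big(1-\frac\theta k+\frac{C\epsilon_k}k\Big)U_k+\frac Ck\Big(\sqrt{k^{-c}U_k}+k^{-c}\Big).$$
At any fixed index, $U_k$ has a dimension-free bound by (2) and Assumption 1.

If $\theta>c$, Young's inequality gives $U_{k+1}\le(1-\theta'/k)U_k+Ck^{-1-c}$ for some $\theta'>c$. Hence $U_k\lesssim k^{-c}$.

If $\theta\le c$, then $Z_k=(U_k+k^{-c})^{1/2}$ satisfies
$$Z_{k+1}\le\Big(1-\frac{\theta}{2k}+\frac{C\epsilon_k}k\Big)Z_k+Ck^{-1-c/2}.$$
Since $\sum\epsilon_k/k<\infty$, we get $Z_k\lesssim k^{-\theta/2}\sum_{i\le k}i^{-1+(\theta-c)/2}$. This yields the other two cases. ∎

**Remark 1.** For (SA) with the same stepsizes, the argument of [10] applies under Assumption 1. Since $\sum\gamma_k^2<\infty$, the quantity $\mathsf E\|x_k-x^*\|^2$ is bounded. Convexity and Cauchy–Schwarz then give $U_{k+1}\le U_k-\gamma_kU_k^2/C+C\gamma_k^2$ for the expected error at large $k$. Thus $U_k\lesssim k^{-c}$ for every $\gamma_0>0$.

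## IV. Construction of the hard problem

From now on $\Gamma<c/4$, and we fix $\beta\in(\theta,c)$. We first design one cycle in rescaled variables, with $\tau$ playing the role of logarithmic time.

### A. A reference orbit

Let $u$ have coordinates $u^*$ and $u^l$, $l\in\mathbb Z$, with unit vectors $e_*$ and $e_l$. We call $u^*$ the *clock*. For small $T,\eta>0$, set $\lambda=\alpha-1$, $\sigma=e^{(c-\beta)T/2}>1$, and
$$\Phi(\tau,u)=\lambda\sum_{l=0}^1e^{-\beta lT}h_\eta\big(\sigma^{-l}(u^l-\eta u^*)\big)+\tfrac12e^{-c\tau}\|u\|^2 .$$
The slow flow is
$$\dot u=-\Gamma e^{c\tau}\nabla\Phi(\tau,u).\tag{4}$$
Let $p_1,p_2$ solve
$$\dot p_1=-\Gamma(\lambda e^{c\tau}+p_1),\quad p_1(0)=1,\qquad \dot p_2=\Gamma(\lambda e^{c\tau}-p_2),\quad p_2(0)=\kappa .$$
Define two arcs by
$$\bar u(\tau)=\begin{cases}p_1(\tau)e_0+\eta p_2(\tau)e_*,&0\le\tau\le T/2,\\ \sigma\big(p_1(\tau-T)e_1+\eta p_2(\tau-T)e_*\big),&T/2<\tau\le T.\end{cases}$$
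Thus $\bar u(T)$ is $\bar u(0)$ moved to the next axis and enlarged by $\sigma$. Put
$$P=\bar u(T/2),\quad Q=\bar u(T/2+),\quad a=e_1-e_0+\Lambda e_*,\quad u_{(l)}=\sigma^{-l}(u^*e_*+u^le_0+u^{l+1}e_1).$$
For $u$ near $\bar u(0)$, define the return map $\mathcal R(u)$ as follows: run (4) from $u$ until $a^Tu=a^TP$, add $Q-P$, and continue (4) until time $T$.

We shall join $P$ to $Q$ by a polygon in $\operatorname{span}(e_*,e_0,e_1)$ with unit edge directions $d_1,\dots,d_M$. Let $\mathcal O$ be the union of the polygon and the two arcs. Let $I_i$ be the range of $a^Tu$ on the $i$th closed edge, and let $I=\bigcup_iI_i$.

**Lemma 2.** *The positive parameters $T,\eta,\kappa,\Lambda$, the polygon, and a norm $\|u\|_*=K|u^*|+\|u-u^*e_*\|$ can be chosen with the following properties.*

*(a) Both arcs solve (4). On $\mathcal O$, we have $u^*>0$ and $u^0,u^1\ge0$, at least one hinge in $\Phi$ has argument greater than $\eta$, and $a^T\nabla\Phi(\tau,u)<0$ for all $\tau\in[0,T]$.*

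*(b) On the $i$th closed edge, $a^Td_i>0$ and $d_i^T\nabla\Phi(T/2,u)<0$. For one choice of sign $\bar d_i=\pm d_i$, also $\bar d_i^Tu>0$ and $\bar d_i^Te_*<0$.*

*(c) On $\mathcal O$, we have $a^Tu_{(\pm1)}\notin I$.*

*(d) For some $\varrho<1$ and all $u$ near $\bar u(0)$,*
$$\sigma^{-1}\|\mathcal R(u)-\bar u(T)\|_*\le\varrho\|u-\bar u(0)\|_* .$$

*Proof.* **The arcs.** First choose $\kappa$ to solve the linear equation $p_2(T/2)=\sigma p_2(-T/2)$, so that $P^*=Q^*$. As $T\to0$,
$$\kappa\to\frac{\Gamma\lambda}{\Gamma+(c-\beta)/2}\in(0,\lambda).$$
For small $T$, therefore, $p_2$ and $\dot p_2$ are positive on $[-T,T]$, $p_1\ge3/4$ there, and $\sigma\kappa<\lambda e^{-cT}$.

The function $E(\tau)=\lambda p_1+\frac12e^{-c\tau}p_1^2$ satisfies, by (3),
$$-\frac{\dot E(0)}{E(0)}=\frac{\Gamma\alpha^2+c/2}{\alpha-1/2}=\theta<\beta .$$
Fix $T$ so small that also $E(T/2)>e^{-\beta T}E(-T/2)$. The two sides are the limits of $\Phi(T/2,P)$ and $\Phi(T/2,Q)$ as $\eta\to0$. For small $\eta$ we thus have
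$$\Phi(T/2,P)>\Phi(T/2,Q).$$
Near each arc, one hinge is affine and the other vanishes. Substitution shows that both arcs solve (4).

**A planar polygon.** For $t\in[0,1]$, move the point $(1-t)P+tQ$ in the direction $e_0+e_1$ until $\Phi(T/2,\cdot)$ equals $(1-t)\Phi(T/2,P)+t\Phi(T/2,Q)$. Convexity makes the displacement nonnegative. Since $(e_0+e_1)^T\nabla\Phi>0$ there, the implicit function theorem gives a $C^1$ curve from $P$ to $Q$. Along it, $\Phi(T/2,\cdot)$ has negative derivative and $u^1-u^0$ has positive derivative.

A fine inscribed polygon inherits both strict inequalities, and they survive small moves of its vertices. After a generic small move of the interior vertices, $d_i^Tu\ne0$ at both ends of every edge. If $d_i^Tu$ vanishes inside an edge, insert that point as a vertex and shrink its coordinates $(u^0,u^1)$ slightly. The first new edge then has $d^Tu<0$ throughout, and the second has $d^Tu>0$. All of (b) now holds except $\bar d_i^Te_*<0$.

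**Choice of $\Lambda$.** On $\mathcal O$ we have $\max\{u^0,u^1\}\ge1/3$, so for small $\eta$ one hinge has argument greater than $\eta$. Consequently
$$-e_*^T\nabla\Phi\ge\eta(\lambda e^{-cT}-\sigma\kappa)>0,$$
and (a) holds for large $\Lambda$. The clock ranges over $[\eta\kappa,\sigma\eta\kappa]$ on $\mathcal O$, and its value on the polygon lies strictly inside this interval. This gives (c) for large $\Lambda$.

Let $V_\pm=\dot{\bar u}(T/2\pm)$. Near each arc, the flow multiplies perturbations by $e^{-\Gamma\tau}$. A perturbation $\omega$ just before the jump changes the jump time by $-a^T\omega/(a^TV_-)$ to first order. We obtain the usual saltation formula
$$\sigma^{-1}\mathcal R'(\bar u(0))=\sigma^{-1}e^{-\Gamma T}\Big(\mathbf I+\frac{(V_+-V_-)a^T}{a^TV_-}\Big).$$
As $\Lambda\to\infty$, this tends to a block triangular operator. Its clock entry is $e^{-\Gamma T}\dot p_2(-T/2)/\dot p_2(T/2)$, which lies in $(0,1)$ because $e^{\Gamma\tau}\dot p_2$ is positive and increasing. Its other diagonal block is $\sigma^{-1}e^{-\Gamma T}\mathbf I$. Hence (d) holds if first $K$ and then $\Lambda$ are large.

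**Tilting the polygon.** Finally, decrease $\kappa$ slightly. This makes $P^*>Q^*$ and leaves the other coordinates of $P$ and $Q$ unchanged. At each vertex, let the clock be the affine function of $\|(u^0,u^1)\|$ that matches $P$ and $Q$. This function is decreasing, because $\sigma p_1(-T/2)>p_1(T/2)$. Therefore $\bar d_i^Te_*<0$, and all the earlier strict inequalities persist. ∎

Choose $b>0$ with $\bar d_i^Tu\ge3b$ on the $i$th edge, for every $i$. Then choose $\eta_1>0$ with
$$\eta_1\|a\|<\min_i|\bar d_i^Te_*|,\qquad \eta_1\|a\|^2\le\tfrac12\min_ia^Td_i,\qquad \eta_1\max_{t\in I}|t|\le b/2.\tag{5}$$
The cone $\mathcal C=\{u:\bar d_i^Tu+\eta_1\|a\|\|u\|\le0\text{ for all }i\}$ contains $e_*$ in its interior. Also, $a^Tu$ is strictly increasing along $\mathcal O$. By compactness, there is $r>0$ such that the following hold within distance $2r$ of $\mathcal O$.

- **(T1)** We have $u^l<\eta u^*$ for $l\ne0,1$, and $u^l+\eta\kappa u^*\ge r$ for all $l$. Both $-a^T\nabla\Phi$ and the hinge part of $\Phi$ are bounded below by a positive constant.
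- **(T2)** If $\operatorname{dist}(a^Tu,I_i)\le r$, then $\bar d_i^Tu>2b$. If also $|\tau-T/2|\le r$, then $-d_i^T\nabla\Phi(\tau,u)\gtrsim1$.
- **(T3)** We have $\operatorname{dist}(a^Tu_{(\pm1)},I)>r$, and $u_{(l)}\in\mathcal C$ for $|l|\ge2$.

The *tube* $\mathcal T$ is the $r$-neighborhood of $\mathcal O$. The next lemma shows that strong preconditioning along the $d_i$ reproduces the jump from $P$ to $Q$.

**Lemma 3.** *There are $r_0,\varepsilon>0$ with the following property. Let $u(\cdot)$ be a right-continuous path on $[0,T]$ with $\|u(0)-\bar u(0)\|_*\le r_0$. Suppose that, up to and including its first exit from $\mathcal T$, there are functions $\chi_i\ge0$ such that:*

*(i) the identity*
$$u(\tau)=u(0)-\int_0^\tau\Big(\Gamma e^{ct}\mathbf I+\sum_i\chi_i(t)d_id_i^T\Big)\nabla\Phi(t,u(t))\,dt$$
*holds with error at most $\varepsilon$;*

*(ii) $\chi_i=0$ whenever $\operatorname{dist}(a^Tu,I_i)>\varepsilon$;*

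*(iii) $\int\sum_i\chi_i\ge1/\varepsilon$ over every interval of length $\varepsilon$ throughout which $a^Tu\in I$.*

*Then $u$ stays in $\mathcal T$, and $\sigma^{-1}\|u(T)-\bar u(T)\|_*\le r_0$.*

*Proof.* Consider the ideal path defining $\mathcal R(u(0))$, with a translate of the polygon inserted at its jump. Choose $r_0$ so that Lemma 2(d) applies, this path stays within $r/2$ of $\mathcal O$, and its jump time is within $r/2$ of $T/2$. We show that $u$ follows it with error $O(\varepsilon)$.

Until $a^Tu$ first comes within $\varepsilon$ of $I$, all $\chi_i$ vanish. By Gronwall's inequality and (T1), this occurs within $O(\varepsilon)$ of the ideal jump time and jump point.

Consider the next $C_1\varepsilon$ units of time, during which the flow (4) contributes $O(\varepsilon)$. By (T2), the functions $t_i=-\int\chi_id_i^T\nabla\Phi$ satisfy $\dot t_i\gtrsim\chi_i\ge0$. The nondecreasing quantity $\min I+\sum_it_ia^Td_i$ is within $O(\varepsilon)$ of $a^Tu$. By (ii), $t_i$ grows only while this quantity is within $O(\varepsilon)$ of $I_i$. Hence $\sum_it_id_i$ traces the polygon edge by edge with error $O(\varepsilon)$. In particular, the $t_i$ stay bounded.

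Up to an error $2\|a\|\varepsilon$, the value $a^Tu$ increases at a speed bounded below, by (T1). After time $O(\varepsilon)$ it therefore stays above $\min I$. By (iii) and the boundedness of the $t_i$, it cannot remain in $I$ for time $\varepsilon$. After a further time $O(\varepsilon)$, it stays above $\max I+\varepsilon$. These durations do not depend on $C_1$, so we can choose $C_1$ to cover them.

From then on the $\chi_i$ vanish again. Thus $u$ stays in $\mathcal T$ and $u(T)=\mathcal R(u(0))+O(\varepsilon)$. For small $\varepsilon$, Lemma 2(d) completes the proof. ∎

### B. The stochastic problem

Let $j_0$ be large and $j_0<J\le\infty$. The variable is $x=(w,z)$, where $w\in\mathbb R$ and $z$ has coordinates $z^*$ and $z^j$, $j_0\le j\le J$. Define
$$k_j=2\lceil e^{jT}/2\rceil,\qquad m_j=2^c\mu_0e^{-cjT},\qquad R_j=\sigma^j,\qquad v_j=m_jR_j^2\asymp k_j^{-\beta}.$$
*Stage $j$* consists of the iterations from $k_j$ to $k_{j+1}$. Its rescaled coordinates are $u^*=z^*/R_j$ and $u^l=z^{j+l}/R_j$, with missing coordinates set to zero. In these coordinates, put $I_{j,i}=I_i+[-1/j,1/j]$ and
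$$\ell_{j,i}(u)=\bar d_i^Tu-b+\eta_1\Big(\sqrt{1+\operatorname{dist}(a^Tu,I_{j,i})^2}-1\Big),\qquad \Psi_{j,i}(z)=R_j^2h_b(\ell_{j,i}(u)).$$
Each $\Psi_{j,i}$ is convex. Its gradient has norm $O(R_j)$ and Lipschitz constant $O(1)$. By (5), $\Psi_{j,i}$ vanishes when $u_{(0)}\in\mathcal C$, and $|a^T\nabla\ell_{j,i}|\gtrsim1$ everywhere.

A sample is a pair $\xi=(\zeta,\iota)$ of independent variables, with $\zeta$ uniform on $[-2,-1]\cup[1,2]$. The sample function is
$$F(x,\xi)=\frac L2w^2+\zeta w+\lambda\sum_{j=j_0}^Jv_jh_\eta\Big(\frac{z^j-\eta z^*}{R_j}\Big)+\Psi_\iota(z).\tag{6}$$
The label $\iota$ has the following distribution.

- Each label $(j,i)$, with $j_0\le j<J$ and $1\le i\le M$, has probability $\pi_j=m_jj^{-3/4}$.
- The label $0$ has probability $\pi_0$, and $\Psi_0(z)=K_0h_1(2-z^{j_0}-\eta\kappa z^*)$. It serves only to start the first stage.
- Otherwise $\iota=\varnothing$, and $\Psi_\varnothing=0$.

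The series $\sum m_j$, $\sum m_jR_j$ and $\sum v_j$ are convergent geometric series. Take $j_0$ large, and take $\pi_0$ small once $K_0$ is fixed. Then, for every $J$, $\nabla f$ is $L$-Lipschitz and the variance is at most $6$.

We have $f\ge0$, with equality at $w=0$, $z=2e_*/(\eta\kappa)$. Thus $f^*=0$, and the norm of this minimizer does not depend on $J$. We start from $x_0=0$.

## V. The lower bound

Fix a stage $j<J$, and abbreviate $m=m_j$, $R=R_j$ and $v=v_j$. During the stage,
$$\mu_k\asymp m,\qquad\gamma_k\asymp\frac1{k_jm},\qquad \log\frac1m\asymp\log\frac1v\asymp\log\frac vm\asymp j .$$
All estimates are for $j\to\infty$. They are uniform in $j_0$, in $J$, and in the matrix at time $k_j$ subject to (2).

Let $u_k$ be the rescaled $z_k$. We work up to the first time at which $u_k\notin\mathcal T$ or $(L+\mu_0)|w_k|>1/4$. Before that time $3/4\le|g_w|\le9/4$, and each step moves $u_k$ by $O(\gamma_k/m)=o(1)$.

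Call an even iteration a *special update* if its label is $(l,i)$ with $|l-j|\le1$, and an *ordinary update* otherwise. The *age* $n_k$ is one plus the number of ordinary updates completed since the last special update, or since $k_j$ if there was none. Ages depend only on the labels.

By (T1) and (T3), $\Psi_\iota$ vanishes near the step of an ordinary update. For such an update,
$$\|g_z\|\lesssim mR=\sqrt{mv},\qquad y=\big((L+\mu_k)s_w,\ As_z\big),\qquad \mu_k\mathbf I\preceq A\preceq Cm\mathbf I.\tag{7}$$

### A. The BFGS matrices

Decompose $D=D_k$ according to $x=(w,z)$:
$$\Delta=D_{ww}\ge\delta,\qquad\psi=D_{zw}/\Delta,\qquad S=D_{zz}-\Delta\psi\psi^T-\delta\mathbf I\succ0 .$$
For any vector $g$,
$$Dg=(t,\ t\psi+q),\qquad t=\Delta(g_w+\psi^Tg_z),\qquad q=(S+\delta\mathbf I)g_z.\tag{8}$$
By (2), both $\|S\|$ and $\Delta\|\psi\|^2$ are $O(1/m)$. A superscript $+$ denotes the value after an update.

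We need two facts about a single update. The first is that, if $|t|\ge\Delta/2$ for $g=g_k$, then
$$S^+\preceq(X^{-1}+\rho\mu_k\mathbf I)^{-1},\qquad X=S+\tfrac4\delta qq^T.\tag{9}$$
To prove it, let $H=(B^+-\rho\mu_k\mathbf I)^{-1}$. The inverse BFGS formula [11] reads
$$H=\Big(\mathbf I-\frac{s\bar y^T}{s^T\bar y}\Big)B^{-1}\Big(\mathbf I-\frac{\bar ys^T}{s^T\bar y}\Big)+\frac{ss^T}{s^T\bar y}.\tag{10}$$
So $H$ and $B^{-1}$ have the same quadratic form on $s^\perp$. Given $\omega'$, set $\omega_0=-\omega'^T(\psi+q/t)$ and $\tilde\omega=(\omega_0,\omega')\in s^\perp$. Then
$$\tilde\omega^TH\tilde\omega+\delta\omega_0^2=\omega'^TS\omega'+\Delta(q^T\omega')^2/t^2\le\omega'^TX\omega'.$$
The variational formulas for a Schur complement and for $(H^{-1}+\rho\mu_k\mathbf I)^{-1}$ give, for every $\omega$,
$$\omega^TS^+\omega\le\tilde\omega^TH\tilde\omega+\delta\omega_0^2+\frac{\|\omega-\omega'\|^2}{\rho\mu_k}.$$
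Minimizing over $\omega'$ proves (9).

For the second fact, suppose in addition that $y$ has the form in (7). Put $p=s_z/s_w=\psi+q/t$. Applying (8) to the secant equation $D^+y=s+\delta y$ gives
$$\psi^+=\frac{(\mathbf I-S^+A)p}{1+\delta(L+\mu_k)},\qquad \Delta^+\big(L+\mu_k+\psi^{+T}Ap\big)=1+\delta(L+\mu_k).\tag{11}$$

**Lemma 4 [Ordinary updates].** *There are constants $c_1,C_2,n_0>0$ such that every ordinary update satisfies*
$$S^+\preceq\mathcal G(S):=(S^{-1}+c_1m\mathbf I)^{-1}+C_2mv\mathbf I .$$
*The map $\mathcal G$ preserves the matrix order. For scalars $x>0$,*
$$\mathcal G^n(x)\le\max\{(x^{-1}+c_1mn/2)^{-1},\ C\sqrt v\}.\tag{12}$$
*At age $n$, we have $\Delta\lesssim1$ if $n\ge n_0$, and always*
$$\|S\|\lesssim\frac1{mn}+\sqrt v,\qquad \Delta\|\psi\|^2\lesssim\frac1{mn^2}+m.\tag{13}$$

*Proof.* By (7), $|\psi^Tg_z|\lesssim\sqrt v$, so $|t|\ge\Delta/2$. Thus (9) applies, with $X\preceq S+Cmv(S^2+\mathbf I)$. For scalars, $(x+Cmvx^2)^{-1}\ge x^{-1}-Cmv$, and $x\mapsto(x^{-1}+\rho\mu_k)^{-1}$ is $1$-Lipschitz. Since $v\to0$, we obtain $S^+\preceq\mathcal G(S)$.

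The map $\mathcal G$ preserves order because inversion reverses it. When $x$ exceeds a large multiple of $\sqrt v$, we have $\mathcal G(x)\le(x^{-1}+c_1m/2)^{-1}$. This gives (12) and the bound on $S$.

It follows that $\|q\|\lesssim(n\sqrt m)^{-1}+\sqrt m$ and $\|S^+A\|\lesssim1/n+m$. Once $n$ exceeds a constant, the first equation in (11) yields $\|\psi^+\|\le\varrho_1\|\psi\|+C\|q\|$ with a fixed $\varrho_1<1$. Starting from $\|\psi\|\lesssim m^{-1/2}$, we get
$$\|\psi\|\lesssim(n\sqrt m)^{-1}+\sqrt m .$$
Hence $|\psi^{+T}Ap|\lesssim n^{-2}+m^2$, and the second equation in (11) bounds $\Delta$ for $n\ge n_0$. For $n<n_0$, use $\Delta\|\psi\|^2\lesssim1/m$. ∎

Call a special update *isolated* if it occurs at age at least $j^{3/8}/m$. An isolated update with label $(l,i)$ is a *pulse* if its step meets the slab $\{a^Tu_{(l-j)}\in I_{l,i}\}$. By (T3), a pulse has $l=j$. It is a *full pulse* if it starts at a point with $a^Tu\in I_i$.

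**Lemma 5 [Special updates].** *After an isolated update, and until the next special update, the following hold at ages $n\le1/m$.*

*(a) If the update is not a pulse, then $\|S\|\lesssim1$.*

*(b) If it is a pulse with label $(j,i)$, then*
$$\|S-(d_i^TSd_i)d_id_i^T\|\lesssim(mn)^{-1/2}+j^{-3/8}(mn)^{-1}.$$

*(c) If it is a full pulse and $n\ge1/v$, then $d_i^TSd_i+\delta\gtrsim(mn)^{-1}$.*

*Proof.* Just before the update, Lemma 4 gives $\|S\|\lesssim j^{-3/8}$, $\|\psi\|\lesssim\sqrt m$ and $\|D\|\lesssim1$. Let $G=\nabla\Psi_\iota(z_k)$, so that $\|G\|\lesssim R$. Then $|\psi^Tg_z|\lesssim\sqrt v$, and
$$\Delta/2\le|t|\lesssim1,\qquad q=\delta G+O\big(j^{-3/8}\|G\|+\sqrt m\big).\tag{14}$$

(a) We claim that $s^T\bar y\gtrsim\|s\|^2$. If $\|G\|\le1$, then $\|s\|\lesssim|s_w|$, and the curvature $L$ in the variable $w$ suffices.

Suppose $\|G\|>1$, and write $\ell=\ell_\iota$. At the start of the step, $\ell\gtrsim\|G\|/R$. Along the step, $\ell$ changes by $O(\gamma_k\|G\|/R)$, so it stays positive. By (14), $s_z$ makes an angle $o(1)$ with $-\nabla\ell$. We bound the second derivative of $\Psi_\iota$ along $s_z$ in two regions.

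- Where $0<\ell<b$, it is at least $(\nabla\ell^Ts_z)^2/b\gtrsim\|s_z\|^2$.
- Where $\ell>b$, the square-root term contributes $\gtrsim\|s_z\|^2$. Indeed, the step lies outside the slab, at bounded distance from it, and $|a^T\nabla\ell|\gtrsim1$.

This proves the claim. Since $\|\bar y\|\lesssim\|s\|$, formula (10) gives $\|H\|\lesssim1$, and hence $\|S^+\|\lesssim1$. By (12), the bound persists.

(b) The step has length $O(\gamma_k)$ in the variable $u$. By (T2), $G=R(\bar d_i+O(\gamma_k))$. Thus $\hat q=q/\|q\|$ equals $\bar d_i+O(j^{-3/8})$. Inequality (9) gives $S^+\preceq\mathbf I+CR^2\hat q\hat q^T$. By Lemma 4, at age $n$,
$$S\preceq\mathbf I+\frac C{mn}\hat q\hat q^T .$$
Every unit vector $\omega\perp d_i$ therefore has $\omega^TS\omega\lesssim1+j^{-3/4}/(mn)$. The Cauchy–Schwarz inequality for the form $S$ gives (b).

(c) For a full pulse, $\Psi_\iota$ is affine near the whole step, so (11) applies. The step is a multiple of $(1,p)$, where $\|p\|\asymp R$ and $p/\|p\|=\pm d_i+o(1)$. By the secant equation, the quadratic form of $B^+$ at $(1,p)$ equals $L+\mu_k+p^TAp=O(1)$.

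Since $\|S^+A\|\lesssim v$, equation (11) gives $\psi^+=p/(1+\delta L)+o(R)$. By (7) and (8), the step of the next ordinary update is a multiple of $(1,p')$, with $p'=p/(1+\delta L)+o(R)$. Hence
$$\omega=(1,p)-(1,p')=(0,p-p')$$
has norm $\asymp R$ and direction $\pm d_i+o(1)$.

In that next update, the first two terms of (1) form a matrix that annihilates $(1,p')$ and is dominated by $B^+$. Its quadratic form at $\omega$ is therefore $O(1)$. By (7) and Cauchy–Schwarz, the last two terms of (1) add $O(m\|\omega\|^2)$, at this and every later ordinary update. For $n\ge1/v$ we conclude that $\omega^TB\omega\lesssim mn\|\omega\|^2$.

Finally, $(S+\delta\mathbf I)^{-1}=(D^{-1})_{zz}\preceq B_{zz}$. Thus
$$d_i^T(S+\delta\mathbf I)d_i\ge\frac{(d_i^T\omega_z)^2}{\omega^TB\omega}\gtrsim\frac1{mn}.\qquad∎$$

Summed over the ages $n\le1/m$, a full pulse contributes order $j/m$ to $S$, while an isolated non-pulse contributes $O(1/m)$. The probabilities $\pi_j=mj^{-3/4}$ were chosen to make the first effect dominant and the second negligible.

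### B. One stage

Call the state at time $k_j$ *good* if $\|u_{k_j}-\bar u(0)\|_*\le r_0$ and $f_{k_j}(x_{k_j})\le j^{1/4}v_j$.

**Lemma 6.** *Suppose the state at time $k_j$ is good. With conditional probability $1-o(1)$, uniformly over good states, $u_k$ stays in $\mathcal T$ throughout stage $j$ and the state at time $k_{j+1}$ is good.*

*Proof.* The error terms in Lemma 1 sum to $O(m)=o(v)$ over the stage. The maximal inequality for nonnegative supermartingales and Markov's inequality give
$$\max_kf_k(x_k)+\sum_k\gamma_k\nabla f_k^TD_k\nabla f_k=O_P(j^{1/4}v).\tag{15}$$
With probability $1-o(1)$, therefore, the stopping condition on $w$ is never met. All sums below end at the stopping time.

Set $\tau_k=T\log(k/k_j)/\log(k_{j+1}/k_j)$. Let $\chi_{i,k}=d_i^TS_kd_i$ if the last special update was a pulse with label $(j,i)$ and $n_k\le1/m$, and let $\chi_{i,k}=0$ otherwise. On $[\tau_k,\tau_{k+1})$, define
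$$u(\tau)=u_k,\qquad\chi_i(\tau)=\frac{\gamma_km\,\chi_{i,k}}{\tau_{k+1}-\tau_k}.$$
We verify that each hypothesis of Lemma 3 holds with probability $1-o(1)$.

**Hypothesis (i).** The labels are i.i.d. The expected number of special updates is $O(k_jmj^{-3/4})$, and the expected number of non-isolated ones is $O(k_jmj^{-9/8})$. We count the start of the stage as one more non-isolated update.

Let $E_k=S_k-\sum_i\chi_{i,k}d_id_i^T$. Lemmas 4 and 5 bound the contributions to $\sum_k\|E_k\|$ as follows.

- Ages at most $1/m$ contribute $O(j^{5/8}/m)$ per isolated update and $O(j/m)$ per non-isolated update.
- Ages between $1/m$ and $j/m$ contribute $O(m^{-1}\log j)$ per special update.
- Larger ages contribute $O(1/j)$ per iteration.

Together with (13), this yields
$$\sum_k\|E_k\|=O_P(k_jj^{-1/8}),\quad\sum_{i,k}\chi_{i,k}=O_P(k_jj^{1/4}),\quad\sum_k\Delta_k\|\psi_k\|^2=O_P(k_jj^{-3/4}).\tag{16}$$

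The martingale part of $u_k$ has total variance $O(k_j\epsilon_{k_j}^2/R^2)=o(1)$, so it is uniformly small by Doob's inequality. By (8), the conditional mean of $u_{k+1}-u_k$ is
$$-\frac{\gamma_k}R\Big[(D_k\nabla f_k)_w\,\psi_k+(S_k+\delta\mathbf I)\nabla_zf_k\Big].$$
We have $(D_k\nabla f_k)_w^2\le\Delta_k\nabla f_k^TD_k\nabla f_k$. By Cauchy–Schwarz, (15) and (16), the norms of the first terms sum to $O_P(j^{-1/4})$. For the second terms, in the tube,
$$\nabla_zf_k(x_k)=mR\big(\nabla\Phi(\tau_k,u_k)+O(j^{-3/4})\big),\qquad \gamma_k\delta m=(1+o(1))\Gamma e^{c\tau_k}(\tau_{k+1}-\tau_k).$$
Now (16) shows that the error in (i) tends to zero in probability, uniformly in $\tau$.

**Hypothesis (ii).** Suppose $\chi_{i,k}>0$. Then $a^Tu$ was within $o(1)$ of $I_i$ at most $O(1/m)$ iterations earlier. Since then, $u$ has moved by $O(\gamma_k/m^2)=O(k_j^{3c-1})=o(1)$.

**Hypothesis (iii).** Partition $[0,T]$ into finitely many fixed windows of length at most $\varepsilon/2$. It suffices to treat a window throughout which $a^Tu\in I$.

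At an even iteration with $a^Tu_k\in I$ and $n_k\ge j^{3/8}/m$, a full pulse has conditional probability at least $\pi_j$. Only $O_P(k_jj^{-3/8})$ iterations have a smaller age. The number of full pulses differs from its compensator by a martingale of variance $O(k_j\pi_j)$, and $k_j\pi_j\to\infty$. So, outside an event of probability $o(1)$, every such window contains $\gtrsim k_j\pi_j$ full pulses.

Only $O_P(k_j\pi_jj^{-3/4})$ special updates are followed by another within $1/m$ updates. Discard these, and discard the last full pulse in the window. By Lemma 5(c), each remaining full pulse contributes to $\sum_{i,k}\chi_{i,k}$ at least
$$\sum_{1/v\le n\le1/m}\Big(\frac1{Cmn}-\delta\Big)\gtrsim\frac jm .$$
The integral of $\sum_i\chi_i$ over the window is therefore $\gtrsim\pi_jj/m=j^{1/4}\to\infty$.

**Conclusion.** By Lemma 3, $u_k$ stays in $\mathcal T$. Its final value satisfies the first condition for a good state in the coordinates of stage $j+1$.

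For the second condition, note that $\nabla f_k^TD_k\nabla f_k\ge\delta L^2w_k^2$ and $\sum_k\gamma_k\asymp1/m$. By (15), with probability $1-o(1)$ there is a time in the stage at which $u_k\in\mathcal T$ and $w_k^2\le v$. At the first such time, $f_k(x_k)\lesssim v$. Applying Lemma 1 from that time, and then Markov's inequality, gives
$$f_{k_{j+1}}(x_{k_{j+1}})\le(j+1)^{1/4}v_{j+1}$$
with probability $1-o(1)$. ∎

### C. The rate

**Theorem 2 [Lower bound].** *Let $\Gamma<c/4$ and $\beta\in(\theta,c)$. For all $L,\nu,\bar R>0$ there is a constant $C$ with the following property. For every sufficiently large $N$, some problem of dimension at most $C\log N$ satisfies Assumption 1 with $x_0=0$, and its (CR-SQN) iterates satisfy*
$$\mathsf E[f(x_N)]-f^*\ge N^{-\beta}/C .$$
*In $\ell^2$, a single problem satisfies this inequality for all large $N$.*

*Proof.* Take problem (6), with $j_0$ so large that the probability in Lemma 6 is at least $1/2$ for all $j\ge j_0$.

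We first reach a good state. Consider the event that $\iota_k=\varnothing$ for $k<k_{j_0}-1$, and $\iota_k=0$ at the odd time $k=k_{j_0}-1$. Its probability is bounded below independently of $J$. Until that time $z_k=0$, and $B_k$ is block diagonal with a deterministic multiple of $\mathbf I$ as its $z$-block. Since $\nabla\Psi_0(0)=-K_0\bar u(0)$, we can choose $K_0$ so that $u_{k_{j_0}}=\bar u(0)$.

On the same event,
$$w_{k+1}=\big(1-\gamma_k\Delta_k(L+\mu_k)\big)w_k-\gamma_k\Delta_k\zeta_k ,$$
where the $\Delta_k$ are deterministic and tend to $\delta+1/L$. The conditional second moment of $w_{k_{j_0}}$ is thus $O(\gamma_{k_{j_0}})=o(v_{j_0})$. For large $j_0$, the state at time $k_{j_0}$ is therefore good with probability bounded below independently of $J$.

By Lemma 6, the probability that all stages $j_0,\dots,j$ succeed is at least a constant times $e^{-o(j)}$, uniformly in $J>j$. On that event, (T1) gives $f(x_N)\gtrsim v_j$ for $k_j\le N\le k_{j+1}$. Since $f\ge f^*=0$,
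$$\mathsf E[f(x_N)]-f^*\gtrsim N^{-\beta-o(1)}.$$
Running the construction with an exponent in $(\theta,\beta)$ removes the $o(1)$. The choice $J=j+1$ gives dimension $O(\log N)$. No estimate depends on the dimension, so the choice $J=\infty$ gives the problem in $\ell^2$.

Finally, replace $F(x,\xi)$ by $t^2F(x/t,\xi)$ for a constant $t>0$. This leaves $L$ and the $B_k$ unchanged. It multiplies the iterates, the minimizers and the gradient noise by $t$, and the error by $t^2$. A small $t$ meets the prescribed $\nu$ and $\bar R$. ∎

**Corollary 1 [Exact exponent].** *If $\Gamma<c/4$, then*
$$\lim_{k\to\infty}\frac{-\log\mathcal E_k}{\log k}=\Gamma+\sqrt{\Gamma^2+2c\Gamma}.$$
*Suppose in addition that $\mathsf E[f(x_k)]-f^*\le C_nk^{-c}$ for all $k\ge1$ and all $n$-dimensional problems satisfying Assumption 1. Then $\log C_n\gtrsim n$ for large $n$.*

*Proof.* The limit follows from Theorems 1 and 2. For the second claim, use problem (6) with $n=J-j_0+3$ and $N=k_J$. Then $C_n\gtrsim N^{c-\beta-o(1)}$, and $\log N\asymp n$. ∎

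**Remark 2.** With the parameters of [1, Theorem 3], the threshold is $\gamma_0\approx0.0537$. At $\gamma_0=0.01$, the exact exponent is $\theta\approx0.071$. As $\gamma_0\to0$, we have $\theta\sim\sqrt{2\Gamma/5}$.

## VI. Concluding remarks

For the schedule of [1], the rate $O(k^{-1/5})$ is dimension-free when $\Gamma>1/20$. Below this threshold, the worst-case exponent is exactly $\Gamma+\sqrt{\Gamma^2+2\Gamma/5}$. The BFGS matrices then make the method polynomially slower in the worst case than (SA) with the same stepsizes. The threshold does not involve $L$, $\nu$ or $\rho$, so it can be met without any knowledge of the problem.

Two questions are not settled here. The first is whether the logarithmic factor at $\Gamma=1/20$ is necessary. The second is whether the rate $O(k^{-1/5})$ holds below the threshold in each fixed finite dimension. Corollary 1 shows that, if it does, the worst-case constant is at least exponential in the dimension.
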